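# Jameson's property (G), Lipschitz decompositions, and error bounds: a sharp selection theorem in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Property (G) says that each vector in a sum of cones splits into summands of comparable norm. We ask when the summands can be chosen as Lipschitz functions of the vector. It is shown that a Lipschitz multifunction between Hilbert spaces, with convex graph and nonempty closed values, has a selection with the same Lipschitz constant. Hence finitely many closed convex cones whose sum is a Hilbert space admit a Lipschitz decomposition, and the best Lipschitz constant equals the best constant in property (G). In contrast, for $1\le p<\infty$, all closed generating cones in $\ell_p$ admit Lipschitz decompositions if and only if $p\in\{1,2\}$. This answers the Lipschitz decomposition problem for ordered Banach spaces in the negative. In a suitable reflexive space, even uniform continuity on the unit ball is impossible. As applications, Hoffman's constant (for Euclidean norms) and the modulus of metric regularity (for smooth perturbations of closed convex multifunctions in Hilbert spaces) are identified as optimal Lipschitz constants of single-valued solution maps.

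**Key words.** convex multifunction – error bound – generating cone – Hoffman's constant – Kirszbraun's theorem – Lipschitz decomposition – Lipschitz selection – metric regularity – property (G)

## 1. Introduction

### Bounded solutions and Lipschitz solutions

Several basic theorems of convex analysis provide a solution whose size is controlled by the data. In each case, one would like to choose the solution so that its *changes* are controlled by the changes in the data.

**Sums of cones.** Jameson's property (G) [13] asks for norm-controlled splittings of the vectors in a sum of cones. Bauschke, Borwein, and Li [3] related it to linear regularity, strong CHIP, and Hoffman's error bound. They computed its best constant for two subspaces, where the optimal splitting is linear. For cones, a linear splitting is usually impossible.

If a closed convex cone $K$ generates a Banach space $E$, that is, $E=K-K$, then bounded splittings $x=x^+-x^-$ exist by Andô's theorem [1]. De Jeu and Messerschmidt [8] made them continuous, and Messerschmidt [16] made them pointwise Lipschitz on a dense set. The **Lipschitz decomposition problem** [17] asks whether they can always be made Lipschitz. This is easy for Banach lattices, for cones with interior, and for self-dual cones. We are not aware of an earlier answer for general cones, even in Hilbert space.

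**Systems of inequalities.** By Hoffman's theorem [12], the set $\{x:Ax\le b\}$ is a Lipschitz function of $b$ on its domain. The best constant is studied in [15] and [20]. The least-norm solution can be far more sensitive to $b$ than the set itself (Example 2).

**Metric regularity.** The Robinson–Ursescu theorem [22], [24] gives local error bounds for convex multifunctions. Theorems of Bartle–Graves type [5], [9], [10] turn such bounds into solution maps that are continuous, and calm at the reference point.

**Selections.** In Hilbert space, the least-norm selection of a Lipschitz multifunction with closed convex values is in general only locally Hölder continuous with exponent $1/2$; see [7]. For compact convex values in $\mathbb R^n$, the Steiner point gives a Lipschitz selection at the cost of a factor of order $\sqrt n$. It has no Lipschitz counterpart in infinite dimensions. (See [2, Chapter 9], [4, Chapter 3], and [21].)

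Our purpose is to show that in Hilbert space nothing is lost when the *graph* of the multifunction is convex, and that this fails for generating cones in other classical spaces.

### Notation

Unless stated otherwise, $X$, $Y$, $Z$ are real Hilbert spaces of arbitrary dimension. Products carry the Hilbert norm, and $\mathbb R^n$ is Euclidean. We write $B(x;r)$ for a closed ball, $B_E$ for the unit ball of a normed space $E$, and $\Box$ for infimal convolution. For a closed convex set $C$, the symbols $d(\cdot,C)$, $P_C$, and $N_C$ denote the distance, the projection, and the normal cone. Cones are convex and contain $0$. A cone $K$ is *pointed* if $K\cap(-K)=\{0\}$. "TFAE" means "the following are equivalent".

If $\Psi:X\rightrightarrows Y$ and $\bar y\in\Psi(\bar x)$, then $\operatorname{reg}\Psi(\bar x|\bar y)$ is the infimum of all $\kappa>0$ such that
$$d(x,\Psi^{-1}(y))\le\kappa\,d(y,\Psi(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$
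As usual, $\inf\emptyset=+\infty$.

### Definitions and summary of the results

Let $\alpha>0$.

**Convex and Lipschitz multifunctions.** Let $D\subseteq Y$. A multifunction $F:D\rightrightarrows Z$ is *convex* if its graph $\operatorname{gph}F$ is convex. It is *$\alpha$-Lipschitz* if
$$d(z',F(y))\le\alpha\|y-y'\|,\qquad\forall y\in D,\ \forall(y',z')\in\operatorname{gph}F.$$
A *selection* is a map $f$ with $f(y)\in F(y)$ for all $y\in D$. A *partial selection* is such a map defined on a nonempty subset of $D$.

**Property (G).** Cones $K_1,\dots,K_m$ with sum $K$ have *property (G) with constant $\alpha$* if
$$\inf\Big\{\big(\textstyle\sum_i\|x_i\|^2\big)^{1/2}:x_i\in K_i,\ \sum_ix_i=x\Big\}\le\alpha\|x\|,\qquad\forall x\in K.$$
The left-hand side is the cone norm of [3, Definition 2].

**Decompositions.** A *decomposition* for sets $C_1,\dots,C_m$ is a map $f=(f_1,\dots,f_m):\sum_iC_i\to\prod_iC_i$ with $\sum_if_i(x)=x$. A decomposition for a generating cone $K$ means a decomposition for $\{K,-K\}$.

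The main results are the following.

**R1** An $\alpha$-Lipschitz convex multifunction between Hilbert spaces, with nonempty closed values, has an $\alpha$-Lipschitz selection. In fact, every $\alpha$-Lipschitz partial selection extends to one (Theorem 1).

**R2** Finitely many closed cones in Hilbert space whose sum is a closed subspace have an $\alpha$-Lipschitz decomposition exactly when they have property (G) with constant $\alpha$. Such an $\alpha$ always exists (Theorem 2).

**R3** For $1\le p<\infty$, every closed generating cone in $\ell_p$ has a Lipschitz decomposition if and only if $p\in\{1,2\}$ (Theorem 6).

**R4** Some closed generating cone in a separable reflexive space has no decomposition that is uniformly continuous on the unit ball (Theorem 7).

There are two applications to error bounds.

**A1** The Euclidean Hoffman constant of $A$ is the least Lipschitz constant, with respect to $b$, of a family of nonexpansive retractions onto the nonempty sets $\{x:Ax\le b\}$ (Corollary 3).

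**A2** For a strictly differentiable perturbation of a closed convex multifunction between Hilbert spaces, the modulus of metric regularity is the infimum of the Lipschitz constants of local solution maps (Theorem 5).

For $F\equiv Z$, Result R1 is Kirszbraun's theorem [14], and our proof adapts the classical barycentric proof of that theorem; see Minty [18]. The closest earlier work known to us is due to Ciosmak [6]. He studied Lipschitz extensions that preserve the distance to a given map $v$, which amounts to constraints of the form $f(y)\in v(y)+C$ with a fixed convex set $C$. In R1 the shape of the constraint set varies with $y$. Convexity of the graph is what allows the barycentric argument to go through.

### Plan of the paper

Section 2 contains the selection theorem. Decompositions in Hilbert space are treated in Section 3, and error bounds in Section 4. Results R3 and R4 are proved in Section 5.

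## 2. Lipschitz selections of convex multifunctions

### Adding one point

**Proposition 1.** *Suppose $\emptyset\ne S\subseteq Y$, the map $f:S\to Z$ is $\alpha$-Lipschitz, and $y\in Y$. Suppose further that $C\subseteq Z$ is nonempty, closed, and convex, with*
$$d(\bar z,C)\le\alpha\|y-\bar y\|,\qquad\forall(\bar y,\bar z)\in\operatorname{conv}(\operatorname{gph}f).\tag{1}$$
*Then there exists $z\in C$ such that $\|z-f(s)\|\le\alpha\|y-s\|$, $\forall s\in S$.*

*Proof.* The sets $C\cap B(f(s);\alpha\|y-s\|)$ are weakly compact, so it suffices to treat a finite set $S=\{y_1,\dots,y_k\}$. Put $z_i:=f(y_i)$ and
$$\varphi(z):=\max_i\big(\|z-z_i\|^2-\alpha^2\|y-y_i\|^2\big).$$
This function is convex, continuous, and coercive. Let $z$ minimize it over $C$. We must show that $\varphi(z)\le0$.

Since $0\in\partial\varphi(z)+N_C(z)$, there are weights $\lambda_i\ge0$ with sum $1$, supported on the indices where the maximum is attained, such that $\sum_i\lambda_i(z_i-z)\in N_C(z)$. Let $(\bar y,\bar z):=\sum_i\lambda_i(y_i,z_i)$. Then $\bar z-z\in N_C(z)$, that is, $z=P_C(\bar z)$. By (1),
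$$\|z-\bar z\|\le\alpha\|y-\bar y\|.$$
Now use the identity
$$\sum_i\lambda_i\|z-z_i\|^2=\|z-\bar z\|^2+\tfrac12\sum_{i,j}\lambda_i\lambda_j\|z_i-z_j\|^2$$
and its analogue in $Y$. They give
$$\varphi(z)=\|z-\bar z\|^2-\alpha^2\|y-\bar y\|^2+\tfrac12\sum_{i,j}\lambda_i\lambda_j\big(\|z_i-z_j\|^2-\alpha^2\|y_i-y_j\|^2\big)\le0.\qquad\square$$

### Selections, extensions, and retractions

**Theorem 1 (selection theorem).** *Suppose $\emptyset\neq D\subseteq Y$ and $F:D\rightrightarrows Z$ is convex with nonempty closed values. Let $\alpha>0$. Then TFAE:*

*(i) $F$ is $\alpha$-Lipschitz.*

*(ii) Every $\alpha$-Lipschitz partial selection of $F$ extends to an $\alpha$-Lipschitz selection.*

*(iii) Through every point of $\operatorname{gph}F$ passes an $\alpha$-Lipschitz selection.*

*(iv) There is a map $R:D\times Z\to Z$ such that each $R(y,\cdot)$ is a retraction onto $F(y)$ and*
$$\|R(y,z)-R(y',z')\|^2\le\alpha^2\|y-y'\|^2+\|z-z'\|^2,\qquad\forall y,y'\in D,\ \forall z,z'\in Z.\tag{2}$$

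*Proof.* "(i)⇒(ii)": By Zorn's lemma, the given partial selection has a maximal extension $f:S\to Z$ among $\alpha$-Lipschitz partial selections. Assume there is a point $y\in D\setminus S$. Since $F$ is convex, $F(y)$ is convex and $\operatorname{conv}(\operatorname{gph}f)\subseteq\operatorname{gph}F$. Hence (i) yields (1) with $C:=F(y)$. Proposition 1 extends $f$ to $y$, which contradicts maximality.

"(ii)⇒(iii)⇒(i)": clear.

"(i)⇒(iv)": Give $Y\times Z$ the Hilbert norm $(\alpha^2\|y\|^2+\|z\|^2)^{1/2}$. The multifunction $(y,z)\mapsto F(y)$ on $D\times Z$ is convex and $1$-Lipschitz. The map $(y,z)\mapsto z$, defined on $\operatorname{gph}F$, is a $1$-Lipschitz partial selection of it. Extend this map by "(i)⇒(ii)".

"(iv)⇒(iii)": If $z\in F(y)$, then $R(\cdot,z)$ passes through $(y,z)$. $\square$

*Remark 1.* Theorem 1 gives no formula for the selection. However, if points $y_1,y_2,\dots$ are presented one at a time, consistent values can be assigned by solving, for each new point, the convex program in the proof of Proposition 1.

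### Convex processes

**Corollary 1.** *Suppose $F:Y\rightrightarrows Z$ has nonempty closed values and $\operatorname{gph}F$ is a cone. Let $\alpha>0$. Then TFAE:*

*(i) $d(0,F(y))\le\alpha\|y\|$, $\forall y\in Y$.*

*(ii) $F$ has an $\alpha$-Lipschitz selection.*

*(iii) $F$ has a positively homogeneous $\alpha$-Lipschitz selection.*

*Proof.* "(i)⇒(iii)": Since $F(y')+F(y-y')\subseteq F(y)$, the multifunction $F$ is $\alpha$-Lipschitz. By Theorem 1, the set $\mathcal S$ of $\alpha$-Lipschitz selections vanishing at $0$ is nonempty. It is convex, and it is compact for pointwise weak convergence by Tychonoff's theorem. The maps $f\mapsto t^{-1}f(t\,\cdot)$, $t>0$, are commuting continuous affine self-maps of $\mathcal S$. The Markov–Kakutani theorem provides a common fixed point.

"(iii)⇒(ii)": clear.

"(ii)⇒(i)": If $f$ is such a selection, then $f(ty)/t\in F(y)$ has norm at most $\alpha\|y\|+\|f(0)\|/t$. Let $t\to\infty$. $\square$

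## 3. Property (G) and Lipschitz decompositions

### Cones with linear sum

**Fact 1.** *(Robinson [22], Ursescu [24]) Suppose $\Psi:X\rightrightarrows Y$ is a multifunction between Banach spaces with closed convex graph, and $\bar y\in\Psi(\bar x)$.*

*(i) $\operatorname{reg}\Psi(\bar x|\bar y)<\infty$ if and only if $\bar y\in\operatorname{int}\Psi(X)$.*

*(ii) If $B(\bar y;\eta)\subseteq\Psi(B(\bar x;r))$ with $\eta,r>0$, then $\operatorname{reg}\Psi(\bar x|\bar y)\le r/\eta$.*

Apply Fact 1(i) at the origin to the sum operator restricted to $\prod_iK_i$, and use homogeneity. This gives the known fact that closed cones in a Banach space whose sum is a closed subspace have property (G) with some constant.

**Theorem 2 (Lipschitz form of property (G)).** *Suppose $K_1,\dots,K_m$ are closed cones in $X$ whose sum $K$ is a closed subspace. Let $\alpha>0$. Then TFAE:*

*(i) $K_1,\dots,K_m$ have property (G) with constant $\alpha$.*

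*(ii) They have an $\alpha$-Lipschitz decomposition.*

*(iii) They have a positively homogeneous $\alpha$-Lipschitz decomposition.*

*Moreover, these conditions hold for some $\alpha$.*

*Proof.* Apply Corollary 1 with $Y:=K$, $Z:=X^m$, and $F(x):=\{c\in\prod_iK_i:\sum_ic_i=x\}$. The last assertion was noted above. $\square$

**Corollary 2.** *Suppose $K$ is a closed generating cone in a Hilbert space. Then there are positively homogeneous Lipschitz maps $x\mapsto x^\pm\in K$ with $x=x^+-x^-$ for all $x$.*

*Remark 2.* For two distinct subspaces of a Euclidean space, the best $\alpha$ is $(1-c)^{-1/2}$, where $c$ is the cosine of the Friedrichs angle [3, Theorem 11]. It is the norm of a linear decomposition. Theorem 2 says that the constant keeps this meaning for cones with linear sum, once "linear" is replaced by "Lipschitz".

### Sums of closed convex sets

If the sum is not linear, property (G) alone does not even give a continuous decomposition.

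*Example 1.* In $\mathbb R^3$, let $K_\pm:=\{(s,t,r):\sqrt{s^2+t^2}\le r,\ \pm t\ge0\}$. Their sum is the circular cone $K_+\cup K_-$, so they have property (G) with constant $1$. The point $x_\theta:=(\cos\theta,\sin\theta,1)$ spans an extreme ray of the sum. Its only splitting is therefore $(x_\theta,0)$ for $0<\theta<\pi$, and $(0,x_\theta)$ for $-\pi<\theta<0$. No decomposition is continuous at $x_0$.

The remedy is to require property (G) for the cones of feasible directions.

**Theorem 3.** *Suppose $C_1,\dots,C_m$ are nonempty closed convex sets in $X$, and let $\alpha>0$. Then TFAE:*

*(i) For every $c\in\prod_iC_i$, the cones $\operatorname{cone}(C_i-c_i)$ have property (G) with constant $\alpha$.*

*(ii) For every $c\in\prod_iC_i$, there is an $\alpha$-Lipschitz decomposition $f$ with $f(\sum_ic_i)=c$.*

*Proof.* "(ii)⇒(i)": Let $x:=\sum_ic_i$ and $v\in\sum_i\operatorname{cone}(C_i-c_i)$. For small $t>0$ we have $x+tv\in\sum_iC_i$. Then $(f(x+tv)-c)/t$ is a splitting of $v$ of norm at most $\alpha\|v\|$.

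"(i)⇒(ii)": On $D:=\sum_iC_i$, the multifunction $F(x):=\{c\in\prod_iC_i:\sum_ic_i=x\}$ is convex with nonempty closed values. By Theorem 1, it suffices to show that $F$ is $\alpha$-Lipschitz.

Fix $x,x+v\in D$ and $c\in F(x)$. For $t\in[0,1]$, let $c^t:=P_{F(x+tv)}(c)$ and $\psi(t):=\|c-c^t\|$. Then $\psi$ is convex and $\psi(0)=0$.

Let $0<t<1$ and $\beta>\alpha\|v\|$. Since $(1-t)v\in\sum_i(C_i-c^t_i)$, condition (i) provides $h\in\prod_i\operatorname{cone}(C_i-c_i^t)$ with $\sum_ih_i=v$ and $\|h\|\le\beta$. For small $s>0$ we have $c^t+sh\in F(x+(t+s)v)$, and so $\psi(t+s)\le\psi(t)+s\beta$. Hence $\psi'_+(t)\le\alpha\|v\|$. By convexity,
$$\psi(t)\le t\,\psi'_+(t)\le\alpha\|v\|.$$
As $t\uparrow1$, the points $c^t$ have a weak cluster point. It lies in $F(x+v)$, within distance $\alpha\|v\|$ of $c$. $\square$

*Remark 3.* For polyhedra in Euclidean space, only finitely many collections of cones occur in (i). Each has property (G) by [3, Corollary 2]. Thus (ii) holds with the largest of these finitely many constants.

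## 4. Applications to error bounds

### Linear and convex inequalities

**Theorem 4.** *Suppose $g=(g_1,\dots,g_m):X\to\mathbb R^m$ has continuous convex components, and let $F(b):=\{x:g(x)\le b\}$. Suppose further that $D\subseteq\mathbb R^m$ is nonempty and convex, $D+\mathbb R^m_+\subseteq D$, and $F(b)\ne\emptyset$ for all $b\in D$. Let $\alpha>0$. Then TFAE:*

*(i) $d(x,F(b))\le\alpha\|(g(x)-b)^+\|$, $\forall x\in X$, $\forall b\in D$.*

*(ii) There are nonexpansive retractions $R(b,\cdot)$ of $X$ onto $F(b)$, $b\in D$, such that $R(\cdot,x)$ is $\alpha$-Lipschitz for every $x$.*

*Proof.* "(i)⇒(ii)": $F$ is convex on $D$ with closed values. If $x\in F(b')$, then $0\le(g(x)-b)^+\le(b'-b)^+$. So $F$ is $\alpha$-Lipschitz, and Theorem 1(iv) applies.

"(ii)⇒(i)": Let $b':=b+(g(x)-b)^+\in D$. Then $x\in F(b')$, and hence
$$d(x,F(b))\le\|R(b',x)-R(b,x)\|\le\alpha\|b'-b\|.\qquad\square$$

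The *Hoffman constant* $H(A)$ of a nonzero matrix $A\in\mathbb R^{m\times n}$ is the least $\alpha$ in (i) for $g(x)=Ax$ and $D=A(\mathbb R^n)+\mathbb R^m_+$. It is finite by [12].

**Corollary 3 (Lipschitz form of Hoffman's theorem).** *Suppose $A\neq0$. There are nonexpansive retractions onto the nonempty sets $\{x:Ax\le b\}$ that are $H(A)$-Lipschitz in $b$, and no family of retractions has a smaller constant. In particular, any solution for one right-hand side extends to an $H(A)$-Lipschitz solution map on all consistent right-hand sides.*

The metric projections do not have this property.

*Example 2.* For $\varepsilon>0$, consider in $\mathbb R^2$ the system
$$x_1+\varepsilon x_2\ge1+t,\qquad x_1-\varepsilon x_2\ge1-t.$$
Any violation can be repaired by increasing $x_1$ by the larger residual, so $H(A)\le1$. For $|t|\le\varepsilon^2$, the point $(1,t/\varepsilon)$ makes both constraints active and is a convex combination of $(1,\pm\varepsilon)$. It is therefore the projection of $0$. Its Lipschitz constant with respect to the right-hand side is at least $1/(\sqrt2\,\varepsilon)$.

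*Remark 4 (linear regularity).* Let $C_1,\dots,C_m$ be nonempty closed convex sets, and consider $F(a):=\bigcap_i(C_i+a_i)$ on the set of $a\in X^m$ where it is nonempty. The proof of Theorem 4 applies, with $a_i':=a_i+x-P_{C_i+a_i}(x)$ in the second half. Thus all consistent translates satisfy
$$d^2(x,F(a))\le\alpha^2\sum_id^2(x,C_i+a_i),\qquad\forall x\in X,$$
if and only if there are nonexpansive retractions onto $F(a)$ that are $\alpha$-Lipschitz in $a$.

### Smooth constraint systems

**Fact 2.** *(Lyusternik–Graves theorem; see [10, Chapter 5]) Suppose $\Psi:X\rightrightarrows Y$ has closed graph and $\bar y\in\Psi(\bar x)$. If $h:X\to Y$ is strictly differentiable at $\bar x$ with $h(\bar x)=0$ and $h'(\bar x)=0$, then $\operatorname{reg}(\Psi+h)(\bar x|\bar y)=\operatorname{reg}\Psi(\bar x|\bar y)$.*

Let $\bar y\in\Phi(\bar x)$. A *local solution map* of $\Phi$ is a map $s$, defined on a neighborhood of $\bar y$, such that $s(\bar y)=\bar x$ and $y\in\Phi(s(y))$ for all $y$ in that neighborhood.

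**Theorem 5.** *Suppose $G:X\rightrightarrows Y$ has closed convex graph and $g:X\to Y$ is strictly differentiable at $\bar x$. Let $\Phi:=g+G$ and $\bar y\in\Phi(\bar x)$. Then*
$$\operatorname{reg}\Phi(\bar x|\bar y)=\inf\{\beta>0:\Phi\text{ has a }\beta\text{-Lipschitz local solution map}\}.\tag{3}$$
*Both sides are finite exactly when $\bar y\in\operatorname{int}\Psi(X)$, where*
$$\Psi(x):=g(\bar x)+g'(\bar x)(x-\bar x)+G(x).$$

*Proof.* Write $\Phi=\Psi+h$, with $h$ as in Fact 2. The left-hand side of (3) equals $\operatorname{reg}\Psi(\bar x|\bar y)$. So the last assertion follows from (3) and Fact 1(i).

*Step 1. If $\kappa>\operatorname{reg}\Psi(\bar x|\bar y)$, then $\Psi$ has a $\kappa$-Lipschitz local solution map.*

Choose $r>0$ such that the regularity inequality with constant $\kappa$ holds for $x\in U:=B(\bar x;\kappa r)$ and $y\in D:=B(\bar y;r)$. On $D$, the multifunction $F:=\Psi^{-1}$ is convex with nonempty closed values, and
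$$d(x',F(y))\le\kappa\|y-y'\|,\qquad\forall y,y'\in D,\ \forall x'\in F(y')\cap U.$$
Every $\kappa$-Lipschitz partial selection $f$ with $f(\bar y)=\bar x$ takes its values in $U$. Thus $\operatorname{conv}(\operatorname{gph}f)\subseteq\operatorname{gph}F\cap(D\times U)$, and (1) holds with $C:=F(y)$ and $\alpha:=\kappa$ for every $y\in D$. Proposition 1 and Zorn's lemma give a $\kappa$-Lipschitz selection $s_0$ on $D$ with $s_0(\bar y)=\bar x$.

*Step 2. The inequality "$\ge$" in (3).*

Let $0<\varepsilon<1/\kappa$, and choose $0<\delta\le\kappa r$ such that $h$ is $\varepsilon$-Lipschitz on $B(\bar x;\delta)$. Suppose $\|y-\bar y\|\le(1/\kappa-\varepsilon)\delta$. For $x\in B(\bar x;\delta)$ we have $\|y-h(x)-\bar y\|\le\delta/\kappa\le r$. Hence $x\mapsto s_0(y-h(x))$ is a $\kappa\varepsilon$-contraction of $B(\bar x;\delta)$ into itself.

Its fixed point $s(y)$ satisfies $y\in\Phi(s(y))$, and $s(\bar y)=\bar x$. Moreover,
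$$\|s(y)-s(y')\|\le\kappa\|y-y'\|+\kappa\varepsilon\|s(y)-s(y')\|.$$
So $s$ is Lipschitz with constant $\kappa/(1-\kappa\varepsilon)$. Let $\varepsilon\downarrow0$, and then $\kappa\downarrow\operatorname{reg}\Psi(\bar x|\bar y)$.

*Step 3. The inequality "$\le$" in (3).*

Let $s$ be a $\beta$-Lipschitz local solution map and $0<\varepsilon<1/\beta$. The set $W:=\Psi(B(\bar x;\beta t))$ is convex, and it is closed because balls are weakly compact. For small $t>0$, each $y\in B(\bar y;t)$ satisfies $y-h(s(y))\in W$, and so $d(y,W)\le\varepsilon\beta t$.

It follows that $B(\bar y;(1-\varepsilon\beta)t)\subseteq W$. Indeed, if a point $w$ of this ball were outside $W$, a unit vector $u$ would strictly separate it from $W$. Then $w+\varepsilon\beta tu\in B(\bar y;t)$ would have distance greater than $\varepsilon\beta t$ from $W$.

By Fact 1(ii), $\operatorname{reg}\Psi(\bar x|\bar y)\le\beta/(1-\varepsilon\beta)$. Let $\varepsilon\downarrow0$. $\square$

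*Remark 5.* Let $C\subseteq X$ and $Q\subseteq Y$ be closed convex sets. Take $G(x):=-Q$ on $C$ and $G(x):=\emptyset$ elsewhere. Theorem 5 then concerns the system $x\in C$, $g(x)\in y+Q$. It shows that Robinson's constraint qualification is equivalent to the existence of a Lipschitz local solution map.

## 5. Generating cones outside Hilbert space

For *two subspaces* of a Banach space, the failure of Lipschitz decomposition can be deduced from known quotient maps without Lipschitz right inverses; see [11]. A single generating cone is more flexible, because any of its elements may be added to both $x^+$ and $x^-$. The constructions below use so many coordinates that such an addition cannot anticipate which coordinate will be needed next.

In this section, $\|\cdot\|_p$ denotes the $\ell_p$ norm, and $\mathbf 1_A$ is the indicator vector of a set $A$.

### A family of polyhedral cones

Let $\Omega$ be a finite set, and let $\nu_0,\nu_1,\nu_2$ be norms on $\mathbb R^\Omega$ that are monotone in the absolute values of the coordinates. Assume:
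$$\text{every }y\in\mathbb R^\Omega\text{ can be written }y=y_1+y_2\text{ with }\nu_1(y_1)\le\nu_0(y),\ \nu_2(y_2)\le\nu_0(y).\tag{4}$$
Give $E:=(\mathbb R^\Omega)^3$ the norm $\|(y,u,v)\|:=\max\{\nu_0(y),\nu_1(u),\nu_2(v)\}$, and let
$$K:=\{(y,u,v):u\ge0,\ v\ge0,\ |y|\le u+v\},$$
with coordinatewise inequalities. We call $(E,K)$ a *block*. The cone $K$ is closed and pointed. The formula
$$(y,u,v)=(y,\ |y_1|+u^+,\ |y_2|+v^+)-(0,\ |y_1|+u^-,\ |y_2|+v^-)\tag{5}$$
writes each $x\in E$ as a difference of two elements of $K$ of norm at most $2\|x\|$.

A *majorant* is a map $f:B_E\to K$ with $f(x)-x\in K$ for all $x\in B_E$. The first component of any decomposition restricts to a majorant. Given a majorant, write $f(y,0,0)=(w(y),u(y),v(y))$. Both $|w(y)|$ and $|w(y)-y|$ are at most $u(y)+v(y)$. Hence
$$u(y)\ge0,\qquad v(y)\ge0,\qquad u(y)+v(y)\ge\tfrac12|y|.\tag{6}$$

We shall use repeatedly that the average of $k$ coordinates of a vector is at most $k^{-1/p}$ times its $\ell_p$ norm.

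**Proposition 2.** *Suppose $1\le r<s<\infty$, $\lambda\ge1$, and $M$ is an integer with $M^{1/r-1/s}\ge8\lambda^2$. Let $\tau:=\lambda^{-1}M^{-1/s}$. On $\Omega:=\{1,\dots,N\}$, define*
$$\nu_1:=\|\cdot\|_r,\qquad\nu_2:=\lambda\|\cdot\|_s,\qquad\nu_0:=\nu_1\,\Box\,\nu_2.$$
*Then (4) holds. If $N$ is large enough, then for every majorant $f$ bounded by $\lambda$ there are $x,x'\in B_E$ with*
$$\|x-x'\|\le\tau\qquad\text{and}\qquad\|f(x)-f(x')\|\ge\lambda\tau/4.$$

*Proof.* Condition (4) holds because the infimal convolution is exact. Choose $N\ge M$ with $(N-M+1)^{-1/s}\le\tau/8$.

Let $A$ be a uniformly random $M$-element subset of $\Omega$, and let $i$ be uniform in $A$. Put
$$y:=\tau\mathbf 1_A,\qquad y':=\tau\mathbf 1_{A\setminus\{i\}}.$$
Since $\nu_0\le\nu_2$, both vectors have $\nu_0$-norm at most $1$. Since $\nu_0\le\nu_1$, we have $\nu_0(y-y')\le\tau$.

Conditioning on $A$ and using $\|u(y)\|_r\le\lambda$, we get
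$$\mathbb E\,u_i(y)\le\lambda M^{-1/r}\le\tau/8.$$
Given $A\setminus\{i\}$, the vector $y'$ is fixed and $i$ is uniform among the remaining $N-M+1$ indices. Since $\|v(y')\|_s\le1$,
$$\mathbb E\,v_i(y')\le(N-M+1)^{-1/s}\le\tau/8.$$
By (6), $u_i(y)+v_i(y)\ge\tau/2$. Therefore $\mathbb E\big(v_i(y)-v_i(y')\big)\ge\tau/4$, and some outcome has $\nu_2(v(y)-v(y'))\ge\lambda\tau/4$. Take $x:=(y,0,0)$ and $x':=(y',0,0)$. $\square$

These blocks will serve for $\ell_p$ with $p<2$. For $p>2$ we use matrices.

**Proposition 3.** *Suppose $2<p<\infty$ and $k$ is a positive integer. Let $\lambda:=k^{1/2-1/p}$. On $\Omega:=\{1,\dots,N\}^2$, define*
$$\nu_1(u):=\Big(\sum_i\Big(\sum_ju_{ij}^2\Big)^{p/2}\Big)^{1/p},\qquad\nu_2(v):=\nu_1(v^{\mathsf T}),\qquad\nu_0(y):=\max\{\lambda\|y\|_p,\ \lambda^{-1}\|y\|_2\},$$
*where $\|y\|_p$ and $\|y\|_2$ are taken entrywise. Then (4) holds. If $N$ is large enough, then every majorant bounded by $\lambda$ has Lipschitz constant at least $\lambda/8$.*

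*Proof. Step 1. Verification of (4).* Let $y_2$ consist of the $k$ rows of $y$ with the largest Euclidean norms (all rows if $N\le k$), and let $y_1:=y-y_2$.

Each column of $y_2$ has at most $k$ nonzero entries, so Hölder's inequality gives $\nu_2(y_2)\le\lambda\|y\|_p$. Each row of $y_1$ has Euclidean norm at most $k^{-1/2}\|y\|_2$, so
$$\nu_1(y_1)^p\le\big(k^{-1/2}\|y\|_2\big)^{p-2}\|y\|_2^2=\big(\lambda^{-1}\|y\|_2\big)^p.$$

*Step 2. The lower bound.* Put $M:=k^2$ and $\tau:=\lambda/M$, so that $M^{1/2-1/p}=\lambda^2$. Choose $N\ge M$ with $\lambda(N-M+1)^{-1/p}\le\tau/8$.

Let $(A,i)$ and $(B,j)$ be independent copies of the random pair in the preceding proof, and let $y:=\tau\mathbf 1_{A\times B}$. Then
$$\nu_0(y)=\tau\max\{M/\lambda^3,\ M/\lambda\}=1.$$
By (6), one of $\mathbb E\,u_{ij}(y)$ and $\mathbb E\,v_{ij}(y)$ is at least $\tau/4$. Suppose it is the first. The other case is identical, with columns in place of rows.

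Remove row $i$, that is, let $y':=\tau\mathbf 1_{(A\setminus\{i\})\times B}$. Then $\nu_0(y')\le1$ and
$$\nu_0(y-y')=\tau\max\{\lambda M^{1/p},\ \lambda^{-1}M^{1/2}\}=\tau M^{1/2}/\lambda.$$
Given $A\setminus\{i\}$, $B$, and $j$, the matrix $y'$ is fixed and $i$ is uniform among $N-M+1$ indices. Every column of $u(y')$ has $\ell_p$ norm at most $\nu_1(u(y'))\le\lambda$. Hence $\mathbb E\,u_{ij}(y')\le\tau/8$, and
$$\mathbb E\big(u_{ij}(y)-u_{ij}(y')\big)\ge\tau/8.$$
Given $A$, $B$, and $i$, both $y$ and $y'$ are fixed and $j$ is uniform in $B$. Row $i$ of $u(y)-u(y')$ has Euclidean norm at most $\nu_1(u(y)-u(y'))$. So the last expectation is at most $M^{-1/2}\,\mathbb E\,\nu_1(u(y)-u(y'))$. For some outcome, therefore,
$$\nu_1(u(y)-u(y'))\ge\tau M^{1/2}/8=(\lambda/8)\,\nu_0(y-y').\qquad\square$$

### Sums of blocks

Given blocks $(E_n,K_n)$ and $1<p<\infty$, let
$$E:=\Big(\bigoplus_nE_n\Big)_{\ell_p},\qquad K:=\{x\in E:x_n\in K_n\text{ for all }n\}.\tag{7}$$
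The space $E$ is separable and reflexive. The cone $K$ is closed and pointed, and it is generating by the uniform bound in (5).

Take the first component of a decomposition for $K$, restrict it to $B_{E_n}$, and project onto $E_n$. The result is a majorant $f_n$ for $(E_n,K_n)$. If the decomposition is uniformly continuous on $B_E$, then it is bounded there. In that case the maps $f_n$ have a common bound and a common modulus of continuity. If the decomposition is Lipschitz, they also have a common Lipschitz constant.

To identify $E$, we need two classical results. A family of normed spaces *factors uniformly through $\ell_p$* if the identity of each member $V$ can be written as $TS$, with linear operators $S:V\to\ell_p$ and $T:\ell_p\to V$ such that $\|S\|\|T\|$ is bounded over the family.

**Fact 3.** *(i) (Rosenthal [23]) Let $2<q<\infty$. The spaces $\mathbb R^N$ with the norms $\max\{\|\cdot\|_q,\ w\|\cdot\|_2\}$, where $N\ge1$ and $0<w\le1$, factor uniformly through $\ell_q$.*

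*(ii) (Pełczyński [19]) For $1\le p<\infty$, every infinite-dimensional complemented subspace of $\ell_p$ is isomorphic to $\ell_p$.*

Rosenthal realizes the spaces in (i) as uniformly complemented spans of independent three-valued random variables in $L_q$. Finitely many such variables live on a finite probability space, which gives the form stated here. The choice $w=1$ covers the Euclidean spaces $\ell_2^N$.

**Theorem 6 (Lipschitz decompositions in $\ell_p$).** *Suppose $1\le p<\infty$. Then TFAE:*

*(i) $p=1$ or $p=2$.*

*(ii) Every finite collection of closed cones in $\ell_p$ with sum $\ell_p$ has a Lipschitz decomposition.*

*(iii) Every closed pointed generating cone in $\ell_p$ has a Lipschitz decomposition.*

*Proof.* "(i)⇒(ii)": For $p=2$, use Theorem 2. For $p=1$, the usual lifting argument applies. By property (G), the unit vectors $\pm e_k$ have splittings $c_k^\pm\in\prod_iK_i$ with norms bounded by some $\alpha$. Then
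$$f(x):=\sum_k\big(\max\{x_k,0\}\,c_k^++\max\{-x_k,0\}\,c_k^-\big)$$
is an $\alpha$-Lipschitz decomposition.

"(ii)⇒(iii)": clear.

"(iii)⇒(i)": Let $p\notin\{1,2\}$. We choose blocks $(E_n,K_n)$ that factor uniformly through $\ell_p$ and have parameters $\lambda_n\to\infty$.

*Case 1: $1<p<2$.* Use Proposition 2 with $r:=p$, $s:=2$, $\lambda_n:=n$, and $M,N$ sufficiently large. Let $q>2$ be conjugate to $p$. The dual norm of $\nu_0$ is $\max\{\|\cdot\|_q,\ \lambda_n^{-1}\|\cdot\|_2\}$. The norms $\nu_1$ and $\nu_2$ give spaces isometric to $\ell_p^N$ and $\ell_2^N$. By Fact 3(i) and duality, all three factor uniformly through $\ell_p$.

*Case 2: $2<p<\infty$.* Use Proposition 3 with $k:=n$. The norm $\nu_0$ is a multiple of the norm in Fact 3(i) with $q=p$ and $w=\lambda_n^{-2}$. The norms $\nu_1$ and $\nu_2$ give $\ell_p$-sums of Euclidean spaces. Again all three factor uniformly through $\ell_p$.

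In both cases, the space $E$ in (7) is isomorphic to an infinite-dimensional complemented subspace of $\ell_p$. By Fact 3(ii), it is isomorphic to $\ell_p$.

Suppose $K$ had a Lipschitz decomposition. For all large $n$, the majorant $f_n$ would be bounded by $\lambda_n$. By Proposition 2 or 3, its Lipschitz constant would be at least $\lambda_n/8$. This is impossible, since the $f_n$ have a common Lipschitz constant. The image of $K$ in $\ell_p$ therefore violates (iii). $\square$

**Corollary 4.** *Suppose $1<p<\infty$. Every closed generating cone in $L_p[0,1]$ has a Lipschitz decomposition if and only if $p=2$.*

*Proof.* For $p=2$, use Corollary 2. Otherwise, $L_p$ is isomorphic to $\ell_p\oplus L_p$. Take the product of the cone from Theorem 6 with the cone of nonnegative functions. A Lipschitz decomposition for the product would restrict and project to one for the first factor. $\square$

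Finally, the continuity obtained in [8] cannot in general be improved to uniform continuity.

**Theorem 7.** *There is a closed pointed generating cone in a separable reflexive Banach space that has no decomposition which is uniformly continuous on the unit ball.*

*Proof.* Use Proposition 2 with $r:=1$, $\lambda:=n$, $M:=16n^2$, and $s:=\log_2M$. Then $M^{1/s}=2$, so $M^{1-1/s}=8n^2$ and $\tau=1/(2n)$. Form the sum (7) with $p=2$.

Suppose a decomposition were uniformly continuous on $B_E$. For all large $n$, the majorant $f_n$ would be bounded by $n$. Proposition 2 would then give $x,x'\in B_{E_n}$ with
$$\|x-x'\|\le\frac1{2n}\qquad\text{and}\qquad\|f_n(x)-f_n(x')\|\ge\frac18.$$
This contradicts the common modulus of continuity of the $f_n$. $\square$

*Remark 6.* We have not determined whether $\ell_1$ and $\ell_2$ are, up to isomorphism, the only separable infinite-dimensional Banach spaces in which every closed generating cone has a Lipschitz decomposition.
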